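# A short proof of the optimality of scenario solutions in 0-1 stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahmed considered 0-1 stochastic programs whose objective values are jointly normal with a nonnegative, strictly diagonally dominant covariance matrix. He showed that some scenario solution solves the sample average problem with probability tending to one exponentially fast in the sample size. We prove this in a few lines by a union bound, assuming only joint normality with a positive definite covariance matrix. Under the original assumptions, a separate elementary argument bounds the failure probability by $(1-2^{1-m})^N$ for $m$ feasible solutions and $N$ iid scenarios, which improves on Ahmed's explicit estimate.

## 1 Introduction

Let $X\subseteq\{0,1\}^n$ be a nonempty set with $m$ elements, and let $\xi^1,\ldots,\xi^N$ be iid copies of a random vector $\boldsymbol{\xi}$. The stochastic program $\min\{\mathbb{E}[f(x,\boldsymbol{\xi})]:\ x\in X\}$ has the sample average approximation

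$$(SAA_N):\ \min\left\{\frac1N\sum_{i=1}^N f(x,\xi^i):\ x\in X\right\}$$

and the scenario subproblems

$$(P_i):\ \min\{f(x,\xi^i):\ x\in X\},\qquad i=1,\ldots,N.$$

Write $\widehat S_N$ and $S_i$ for the sets of optimal solutions of $(SAA_N)$ and $(P_i)$, and let $T_N=\bigcup_{i=1}^N S_i$ be the set of *scenario solutions*.

The scenario decomposition algorithm of Ahmed [1] evaluates scenario solutions, cuts them off, and repeats. Its finite termination follows from a short counting argument. Ryan, Rajan and Ahmed [10] developed an asynchronous implementation, and Deng, Ahmed and Shen [3] extended the method to risk-averse objectives. The probabilistic justification for the choice of candidates is the following result [1, Proposition 2].

> If $\{f(x,\boldsymbol{\xi})\}_{x\in X}$ is jointly normal with a nonnegative and strictly diagonally dominant covariance matrix, then $\Pr[\widehat S_N\cap T_N\neq\emptyset]\to1$ exponentially fast as $N\to\infty$.

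The argument in [1] uses the large deviations theory of Kleywegt, Shapiro and Homem-de-Mello [9] to confine $\widehat S_N$ to the $\epsilon$-optimal solutions of the true problem. It then uses Slepian's inequality [11] to estimate how often such a solution is optimal for a scenario. A closing remark in [1] notes that a density and support condition can replace the second step, but it retains the first. This is the closest earlier argument that we know. Our comparisons are with the June 2013 preprint of [1]; we have not been able to consult the journal version or its corrigendum [2].

In this paper we observe that there is no need to locate $\widehat S_N$. Under the assumptions above, *every* feasible solution is optimal for a positive fraction of the scenarios. The classical coupon collector bound then gives $T_N=X$ except with exponentially small probability. Section 2 contains this proof, which is complete by itself and uses neither of the two tools just mentioned. Section 3 is a supplement on explicit constants: under the original assumptions, it strengthens the finite-sample inequality displayed in the proof in [1].

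## 2 Scenario solutions cover the feasible set

Let $W^i=(f(x,\xi^i))_{x\in X}\in\mathbb{R}^X$, and let $\Sigma=(\sigma_{xy})$ be the covariance matrix of $W^1$. Strict diagonal dominance means that

$$d_x:=\sigma_{xx}-\sum_{y\neq x}|\sigma_{xy}|>0\qquad\forall\,x\in X.$$

It implies that $\Sigma$ is positive definite, since $2|v_xv_y|\le v_x^2+v_y^2$ gives $v^\top\Sigma v\ge\sum_x d_xv_x^2$. The result of [1] is therefore contained in the following proposition.

**Proposition 1** *If $\{f(x,\boldsymbol{\xi})\}_{x\in X}$ is jointly normal with a positive definite covariance matrix, then there is a constant $p>0$, independent of $N$, such that*

$$\Pr[\widehat S_N\cap T_N=\emptyset]\le m(1-p)^N\qquad\forall\,N\ge1.$$

*Proof:* The vector $W^1$ has a positive density on all of $\mathbb{R}^X$. For each $x\in X$, it therefore falls in the nonempty open set $\{w:\ w_x<w_y\ \forall\,y\ne x\}$ with positive probability. As $X$ is finite, $p:=\min_{x\in X}\Pr[x\in S_1]>0$. Since $\widehat S_N$ is a nonempty subset of $X$ and the scenarios are iid,

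$$\Pr[\widehat S_N\cap T_N=\emptyset]\le\Pr[T_N\ne X]\le\sum_{x\in X}\Pr[x\notin S_1]^N\le m(1-p)^N.\qquad\square$$

Two remarks are in order. First, normality serves only to show that $p>0$. The proof applies to any distribution under which each feasible solution is optimal for a scenario with positive probability. Second, the proof gives the stronger conclusion $\widehat S_N\subseteq T_N$ with the same probability bound, but it does so by waiting until the candidates exhaust $X$. The asymptotic statement alone is thus no evidence that the algorithm saves work over enumeration.

## 3 An explicit bound

The constant $p$ depends on the means, and it is small when some feasible solution is very poor. We now show that, under the assumptions of [1], there is a bound depending only on $m$ and $N$. The idea is to subtract the sample mean, which determines $\widehat S_N$ and is independent of what remains.

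We use Harris's inequality [6], in the form given for independent real random variables in [5], and include its standard proof. Call a set $A\subseteq\mathbb{R}^d$ *increasing* if $a\in A$ and $b\ge a$ coordinatewise imply $b\in A$, and *decreasing* if its complement is increasing.

**Lemma 1 (Harris)** *Let $H$ be a random vector in $\mathbb{R}^d$ with independent coordinates. If $A$ and $B$ are increasing Borel sets, then*

$$\Pr[H\in A\cap B]\ge\Pr[H\in A]\Pr[H\in B].$$

*The reverse inequality holds if one set is increasing and the other is decreasing.*

*Proof:* We show that $\mathbb{E}[a(H)b(H)]\ge\mathbb{E}[a(H)]\,\mathbb{E}[b(H)]$ for bounded nondecreasing Borel functions $a$ and $b$. For $d=1$, take an independent copy $H'$ and expand $\mathbb{E}[(a(H)-a(H'))(b(H)-b(H'))]\ge0$. For $d>1$, apply this to the last coordinate with the others fixed. The resulting conditional expectations are nondecreasing in the other $d-1$ coordinates, so induction applies. Indicator functions give the first claim, and taking a complement gives the second. □

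**Proposition 2** *If $\{f(x,\boldsymbol{\xi})\}_{x\in X}$ is jointly normal with an entrywise nonnegative, strictly diagonally dominant covariance matrix, then*

$$\Pr[\widehat S_N\cap T_N=\emptyset]\le(1-2^{1-m})^N\qquad\forall\,N\ge1.$$

*Proof:* For $N=1$ the left side is zero, so let $N\ge2$. Put $\overline W=\frac1N\sum_iW^i$ and $R^i=W^i-\overline W$. The residuals $(R^1,\ldots,R^N)$ and the mean $\overline W$ are jointly normal and uncorrelated, hence independent. Let $\widehat x\in\widehat S_N$ be the first minimizer of $\overline W$ in a fixed ordering of $X$. If $\widehat x$ minimizes $R^i$, then it also minimizes $W^i=R^i+\overline W$ and so lies in $T_N$. Conditioning on $\widehat x$, we see that it suffices to prove, for each fixed $x\in X$, that

$$\Pr[x\text{ minimizes none of }R^1,\ldots,R^N]\le(1-2^{1-m})^N.\tag{1}$$

Let $e_y$ denote the unit vectors of $\mathbb{R}^X$. Comparing entries gives

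$$\Sigma=\sum_y d_y\,e_ye_y^\top+\sum_{\{y,z\}:\,y\ne z}\sigma_{yz}(e_y+e_z)(e_y+e_z)^\top.$$

Thus $\Sigma=VV^\top$, where $V$ has columns $\sqrt{d_y}\,e_y$ and $\sqrt{\sigma_{yz}}\,(e_y+e_z)$. Each column has at most two distinct entries, so its $x$-entry is either smallest or largest. Negating a column does not change $VV^\top$, so we may assume that the $x$-entry is smallest in every column. Then

$$C=\bigcap_{y\ne x}\{h:\ (Vh)_y-(Vh)_x\ge0\}$$

is an intersection of $m-1$ increasing sets, and is itself increasing.

The residuals $(R^i)_i$ have the same joint law as $(VH^i)_i$, where $H^i=G^i-\frac1N\sum_jG^j$ and the $G^j$ are independent standard normal vectors. Hence the left side of (1) equals $\Pr[H^i\notin C\ \forall\,i]$. Each $H^i$ has independent centered normal coordinates, so by symmetry it lies in each of the $m-1$ sets defining $C$ with probability at least $1/2$. Repeated use of Lemma 1 gives

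$$\Pr[H^i\notin C]\le1-2^{1-m}.\tag{2}$$

Now fix $j<N$, and set $Y^i=H^i+H^j/(N-1)$ for $i>j$. Since $\mathrm{Cov}(H^i,H^j)=-\frac1NI$ and $\mathrm{Cov}(H^j,H^j)=\frac{N-1}{N}I$, the normal family $Y=(Y^i)_{i>j}$ is uncorrelated with $H^j$, hence independent of it. For fixed $Y$, the event $\{H^j\notin C\}$ is decreasing in $H^j$, while the event

$$\{H^i\notin C\ \forall\,i>j\}=\{Y^i-H^j/(N-1)\notin C\ \forall\,i>j\}$$

is increasing in $H^j$. Applying Lemma 1 conditionally on $Y$ and then averaging over $Y$ yields

$$\Pr[H^i\notin C\ \forall\,i\ge j]\le\Pr[H^j\notin C]\,\Pr[H^i\notin C\ \forall\,i>j].\tag{3}$$

Chaining (3) for $j=1,\ldots,N-1$ and using (2) proves (1). □

Several ingredients of this proof are known. The factorization of $\Sigma$ is the usual one for nonnegative diagonally dominant matrices [8]. Inequality (2) corresponds to the case $\epsilon=0$ of [1, Lemma 1], where it is derived from Slepian's inequality. Inequality (3) is an instance of the negative association of negatively correlated normal variables, due to Joag-Dev and Proschan [7].

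Finally, we compare Proposition 2 with inequality (4) of [1], which bounds the failure probability by

$$\left(1-\Phi(-\sqrt2\,\epsilon/\delta)^m\right)^N+m\,e^{-N\epsilon^2/(4\sigma_{\max}^2)}.$$

Here $\Phi$ is the standard normal distribution function, $\epsilon\in(0,1)$, and $\delta$ and $\sigma_{\max}$ are positive constants determined by $\Sigma$. Since $\Phi(-\sqrt2\,\epsilon/\delta)^m\le2^{-m}$, the bound in Proposition 2 is smaller than the first term alone, for every $N$ and $\epsilon$.

This also repairs a step in the preprint. There, the probability that all $\epsilon$-optimal solutions lie in $T_N$ is bounded below by the probability that a given one does, whereas the inclusion of events runs the other way. Proposition 2 shows that the stated inequality is nevertheless true.

By Proposition 2, a sample of size $N\ge2^{m-1}\ln(1/\alpha)$ gives failure probability at most $\alpha\in(0,1)$, whatever the means. This is still far larger than the samples used in practice. For an average-case analysis of a related decomposition method in a different random model, see Dey, Molinaro and Xu [4].
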